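\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Dueling Bandits with Dependent Arms:\\ A Short Proof of Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chen and Frazier that their dueling bandit algorithm, \textit{Comparing The Best} (CTB), has expected cumulative weak regret bounded independently of the horizon. We prove it by computing the expected change of one explicit nonnegative quantity over a single duel. The proof needs no stopping times, no time change and no facts about random walks. It covers every choice of initial scores allowed in the original theorem, and it removes a factor $(N-1)(N-2)/2$ from the bound, where $N$ is the number of arms. A variant of the argument shows that the regret grows at most logarithmically in the number of cells that CTB maintains.
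\end{abstract}

\section{Introduction}

A learner in a dueling bandit problem chooses two arms in each round and sees only the winner of a noisy comparison between them. The model goes back to \citet{yue2009}. Under weak regret, defined by \citet{yue2012}, a round costs nothing if the best arm is one of the two chosen. The learner can then keep testing the best arm for free, and its total regret can stay bounded forever.

Several algorithms achieve this. With $N$ totally ordered arms and a fixed noise level, the Winner Stays algorithm of \citet{chen2017} has weak regret $O(N\log N)$. Bounds linear in $N$ were later obtained for other algorithms by \citet{saad2024} and \citet{wang2026}. These methods make no use of arm features.

\citet{chen2016} let the order of the arms be determined by their features and an unknown preference vector. Their algorithm, \textit{Comparing The Best} (CTB), scores each candidate pattern of preferences, called a cell, by the number of duels it has predicted correctly. Their main theorem bounds its expected weak regret by an explicit constant. Their proof, the only one we know of, first computes an occupation time of a biased random walk, using optional stopping, a return probability and an induction. It extends this to adapted processes by stochastic comparison. It then applies the result to score differences after a random time change, continuing each process beyond its lifetime with auxiliary coin flips on an enlarged filtration.

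We give a proof that uses none of these steps. We define a nonnegative potential that never increases in expectation, and that loses a fixed amount in expectation whenever CTB incurs regret. The initial value of the potential, which is bounded by summing a geometric series, then bounds the regret.

From \citet{chen2016} we keep one observation: a duel with positive regret tests a wrong cell whose score is at least that of the true cell. Summing a one-step drift inequality is the classical Foster--Lyapunov method \citep{foster1953,meyn1993}, and our geometric weights come from the gambler's ruin martingale. The posterior odds against the true hypothesis, which appear in Section~\ref{sec:bayes}, serve as a potential for noisy search in \citet{burnashev1974} and \citet{nowak2011}. Related guarantees for greedy rules in other models are given by \citet{slivkins2025} and \citet{kang2026}. Our contribution is the choice of potentials for CTB, and our proofs rely on no result from these works.

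Sections~\ref{sec:problem} and~\ref{sec:ctb} recall the model and the algorithm. Section~\ref{sec:results} contains the whole proof of the main theorem. Section~\ref{sec:bayes}, which that proof does not need, interprets the potential and improves the dependence on the number of cells.

\section{Problem Formulation}
\label{sec:problem}

We use the model and notation of \citet{chen2016}. Arms $1,\dots,N$, with $N\ge2$, have distinct feature vectors $A_1,\dots,A_N\in\mathbb{R}^d$. Arm $i$ has utility $u(\theta,A_i)$, where the function $u$ is known and the vector $\theta\in\mathbb{R}^{d'}$ is not. For the analysis, the arms are labeled so that
\[
u(\theta,A_1)>u(\theta,A_2)>\dots>u(\theta,A_N).
\]

In round $t=1,2,\dots$ the learner pulls arms $X_{t,0}$ and $X_{t,1}$ and sees which one wins. If these are arms $i<j$, then, conditionally on all that came before, arm $i$ wins with probability $p_{i,j}>1/2$. Let $p=\min_{i<j}p_{i,j}$, so that $1/2<p\le 1$. The regret in round $t$ and the cumulative regret are
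\[
r(t)=u(\theta,A_1)-\max\{u(\theta,A_{X_{t,0}}),\,u(\theta,A_{X_{t,1}})\},
\qquad R(T)=\sum_{t=1}^T r(t).
\]
Thus $r(t)>0$ exactly when arm $1$ is not pulled, and $r(t)$ never exceeds $\Lambda=u(\theta,A_1)-u(\theta,A_N)$.

\section{The \textit{Comparing The Best} (CTB) Algorithm}
\label{sec:ctb}

A cell records one opinion about every pair of arms.

\begin{definition}
A \textit{cell} $s$ is specified by a set $J_s$ that contains exactly one of $(i,j)$ and $(j,i)$ for each pair of distinct arms. The cell \textit{prefers} $i$ to $j$ if $(i,j)\in J_s$. If it prefers $j$ to all other arms, then $j$ is its \textit{best arm}, written $B(s)=j$.
\end{definition}

Geometrically, cell $s$ is the intersection over $(i,j)\in J_s$ of the winning spaces $H_{i,j}=\{x:u(x,A_i)\ge u(x,A_j)\}$. This intersection may be empty. As in the proof and the implementation of \citet{chen2016}, an empty cell still holds exactly one opinion on each pair. Cell $1$ is the true cell, with $J_1=\{(i,j):i<j\}$ and $B(1)=1$.

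Each cell starts with a score $m_s(0)\in[-\infty,\infty)$ chosen by the user. Round $t$ of CTB has three steps.
\begin{enumerate}
\item Among cells that have a best arm, select one maximizing $m_s(t-1)$. Its best arm is $X_{t,0}$.
\item Among cells that have a best arm other than $X_{t,0}$, select one maximizing $m_s(t-1)$. Its best arm is $X_{t,1}$.
\item Observe the duel. Set $m_s(t)=m_s(t-1)+1$ if cell $s$ prefers the winner to the loser, and $m_s(t)=m_s(t-1)$ otherwise.
\end{enumerate}
Ties may be broken by any rule, which may be random and may depend on the past. We write $\E_t$ for expectation conditional on everything up to and including Step~2 of round $t$.

We assume throughout that $m_1(0)>-\infty$, and we put
\[
S=\{s:m_s(0)>-\infty\},\qquad M'=|S|,\qquad \Delta=\min_{s\in S}\{m_1(0)-m_s(0)\}\le0.
\]

\section{Theoretical Results}
\label{sec:results}

This section bounds the expected regret of CTB. The idea is to charge each cell for all the levels that the true cell's lead over it has yet to climb. Levels up to zero cost one each. Higher levels are discounted just enough that a cell which has fallen behind gains no charge in expectation.

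For integers $k$, define
\[
w(k)=\begin{cases}1,&k\le0,\\[2pt] \left(\frac{1-p}{p}\right)^{k},&k\ge1.\end{cases}
\]
Checking the cases $k\le0$ and $k\ge1$ gives
\begin{equation}
\label{eq:w}
p\,w(k)-(1-p)\,w(k-1)=(2p-1)\,\ind\{k\le0\}.
\end{equation}
For $s\in S$, let $G_s(t)=\lceil m_1(t)-m_s(t)\rceil$ be the true cell's lead over $s$, rounded up. Our potential is
\[
\Psi(t)=\sum_{s\in S}\ \sum_{k=G_s(t)}^{\infty}w(k),
\]
and we call the inner sum the \textit{charge} of cell $s$. The series converge because $p>1/2$. For each $t$, the variable $\Psi(t)$ is nonnegative and takes finitely many values.

\begin{lemma}
\label{lem:drift}
In every round, $\E_t[\Psi(t-1)-\Psi(t)]\ge(2p-1)\,\ind\{r(t)>0\}$.
\end{lemma}

\begin{proof}
Let $i<j$ be the arms pulled in round $t$. Take $s\in S$ and write $g=G_s(t-1)$. If $s$ prefers $i$ to $j$, it agrees with cell $1$ on this duel, so its charge does not change. If $s$ prefers $j$ to $i$, the lead becomes $g+1$ when $i$ wins and $g-1$ when $j$ wins. The expected decrease in its charge is then
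\begin{equation}
\label{eq:cell}
p_{i,j}\,w(g)-(1-p_{i,j})\,w(g-1)\ \ge\ (2p-1)\,\ind\{g\le0\},
\end{equation}
by $p_{i,j}\ge p$ and \eqref{eq:w}. In particular, no charge increases in expectation.

Now suppose that $r(t)>0$. Arm $1$ was not pulled, so cell $1$ was eligible in both Step~1 and Step~2. The selected cell $s$ with $B(s)=j$ therefore has $m_s(t-1)\ge m_1(t-1)$. This cell lies in $S$, has $g\le0$ and prefers $j$ to $i$. By \eqref{eq:cell}, its charge decreases by at least $2p-1$ in expectation.
\end{proof}

Summing over rounds gives the main theorem.

\begin{theorem}
\label{thm:main}
If $m_1(0)>-\infty$, then for every $T$, CTB satisfies
\begin{equation}
\label{eq:new}
\E[R(T)]\le M'\,\frac{p-\Delta(2p-1)}{(2p-1)^2}\,\Lambda.
\end{equation}
It also satisfies the bound of \citet{chen2016},
\begin{equation}
\label{eq:old}
\E[R(T)]\le\frac{(N-1)(N-2)}{2}\,M'\,\frac{p-\Delta(2p-1)}{(2p-1)^2}\,\Lambda.
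\end{equation}
\end{theorem}

\begin{proof}
Since $G_s(0)\ge\Delta$, the terms with $k<0$ contribute at most $-\Delta$ to each initial charge. The terms with $k\ge0$ contribute at most $\sum_{k\ge0}w(k)=p/(2p-1)$. Hence Lemma~\ref{lem:drift} and $\Psi(T)\ge0$ give
\[
(2p-1)\sum_{t=1}^T P(r(t)>0)\ \le\ \Psi(0)-\E[\Psi(T)]\ \le\ M'\left(\frac{p}{2p-1}-\Delta\right).
\]
As $r(t)\le\Lambda$, this proves \eqref{eq:new}, and with it \eqref{eq:old} for $N\ge3$. For $N=2$, both arms are pulled in every round and $R(T)=0$.
\end{proof}

The argument allows non-integer initial scores, finite scores on empty cells, unequal probabilities $p_{i,j}$, and $p=1$. It therefore covers all three variants CTB-1, CTB-2 and CTB-3 of \citet{chen2016}.

\section{Bayesian Interpretation and a Logarithmic Bound}
\label{sec:bayes}

\citet{chen2016} observe that, with a suitable prior and a constant noise level, $m_s(t)-m_1(t)$ is proportional to the logarithm of the posterior odds of cell $s$ to cell $1$. In these terms, the charge of a cell is roughly linear in its odds when they are small and logarithmic when they are large. This suggests pooling the odds of all cells with the same best arm before charging them. Doing so gives the next bound, which makes no Bayesian assumption and is proved in Appendix~A. Logarithms are natural.

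\begin{theorem}
\label{thm:log}
If $m_1(0)>-\infty$, then for every $T$, CTB satisfies
\[
\E[R(T)]\le(N-2)\left(\frac{1+\log M'}{2(2p-1)^2}+\frac{1-\Delta}{2p-1}\right)\Lambda.
\]
\end{theorem}

To see the gain, fix $p$ and $\Lambda$ and let all finite initial scores be equal, so that $\Delta=0$. There are $2^{N(N-1)/2}$ cells in all, so the bound is $O(N^3)$. If finite scores go only to the strict rankings induced by some preference vector, then $M'\le N!$ and the bound is $O(N^2\log N)$. If in addition $u(x,A)=x\cdot A$, these rankings correspond to the regions cut out of $\mathbb{R}^d$ by $n=N(N-1)/2$ hyperplanes, as in \citet{jamieson2011}. There are at most $\sum_{k=0}^d\binom{n}{k}\le N^{2d}$ such regions, and the bound is $O(dN\log N)$.

\section{Conclusion}

The constant regret of CTB follows from the identity \eqref{eq:w} and from the fact that the true cell is eligible in both selection steps whenever the best arm is missed. This proves the theorem of \citet{chen2016} in full, without its quadratic factor in $N$. Pooling cells by their best arm makes the dependence on the number of cells logarithmic.

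\appendix
\section*{Appendix A.}

\subsection*{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Let $\delta=2p-1$ and fix an arm $j\ge3$. Let $D_j(t)$ be the event that round $t$ is a duel between $j$ and an arm $i$ with $1<i<j$. Define
\[
W(t)=\sum_{s\in S:\,B(s)=j}e^{2\delta(1+m_s(t)-m_1(t))},
\qquad
F(x)=\begin{cases}x,&0\le x\le1,\\ 1+\log x,&x\ge1.\end{cases}
\]
The function $F$ is nonnegative, increasing and concave.

In any round, the term of a cell that agrees with cell $1$ on the duel is unchanged. Each other term is multiplied by $e^{-2\delta}$ if the better arm wins, and by $e^{2\delta}$ otherwise. The conditional mean of this factor is at most
\[
p\,e^{-2\delta}+(1-p)\,e^{2\delta}
=\cosh2\delta-\delta\sinh2\delta
=1-(\delta-\tanh\delta)\sinh2\delta\le1.
\]
Thus $\E_t[W(t)]\le W(t-1)$, and Jensen's inequality gives $\E_t[F(W(t))]\le F(W(t-1))$.

On $D_j(t)$, every cell in the sum prefers $j$ to $i$. So $W(t)=e^{-2\delta}W(t-1)$ if $i$ wins, and $W(t)=e^{2\delta}W(t-1)$ otherwise. As in Lemma~\ref{lem:drift}, the selected cell with best arm $j$ has $m_s(t-1)\ge m_1(t-1)$, so $W(t-1)\ge e^{2\delta}$. Both $W(t-1)$ and $W(t)$ therefore lie in $[1,\infty)$, where $F$ is logarithmic, and the expected decrease of $F(W)$ is $2\delta(2p_{i,j}-1)\ge2\delta^2$.

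Summing over rounds, and using $F\ge0$ and $W(0)\le M'e^{2\delta(1-\Delta)}$, we obtain
\[
2\delta^2\sum_{t=1}^T P(D_j(t))\le F(W(0))\le1+\log M'+2\delta(1-\Delta).
\]
The theorem follows because $r(t)\le\Lambda\sum_{j=3}^N\ind\{D_j(t)\}$.
\end{proof}

\end{document}
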